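# Exact Rate-Distortion Domain Generalization from Mostly Mismatched Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain generalization asks for a predictor that stays accurate on unseen domains. The rate-distortion method Twins has a guarantee for this task when the spurious features are a linear function of the invariant features plus independent bounded noise. We give a guarantee that needs no model for the spurious features. It depends on two numbers: the fraction $p$ of training pairs in which the partner pins down the invariant features, and the fraction $\varepsilon$ in which it pins down part of the spurious features. If the trade-off parameter satisfies $\varepsilon<1-\lambda<p$, then at every sufficiently large finite resolution, each solution has exactly zero spurious weight and is minimax optimal. The interval cannot be widened, apart from its endpoints, and when $p\le\varepsilon$ no method has such a guarantee. For nonlinear mixing and Lipschitz encoders, we prove minimax optimality in the high-resolution limit.

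## 1 Introduction

A predictor can reach high training accuracy through features, such as an image background, whose relation to the label changes at test time. Invariant risk minimization (IRM) (Arjovsky et al., 2019) was designed to exclude these features. Ahuja et al. (2021) showed that it fails in linear classification, and that an entropy penalty repairs it when

$$X^e_{\rm spu}=AX^e_{\rm inv}+W^e,\tag{1}$$

where $W^e$ is independent, bounded and centered noise.

The paper *A Rate-Distortion Approach to Domain Generalization*, cited as [RD], introduced the Twins penalty. It conditions the representation on a latent instance or on a partner from another domain. Theorems 3.1 and 3.2 of [RD] state that every solution is minimax optimal. They again assume (1), and they assume that the label is a noisy halfspace with a margin.

Under (1), the plain entropy penalty already succeeds without partners. Outside (1), it can fail (Deng & Jia, 2022). Pairs are known to identify invariant features under more general mechanisms, but those results assume that every pair shares its invariant features, exactly or up to noise (von Kügelgen et al., 2021; Lyu et al., 2022; Bai et al., 2025). This is a strong requirement for Twins, whose partners are drawn in practice from the same class.

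We determine how good the pairs must be. Our contributions are the following.

- **Exact recovery (Theorem 3.1).** The spurious features may be nonlinear, unbounded, domain dependent, correlated across the pair, and more predictive than the invariant features. No margin or knowledge of the invariant dimension is needed. If $\varepsilon=0$, any positive fraction of matched pairs suffices.
- **Optimality (Theorem 3.3).** Both ends of the interval for $\lambda$ are sharp, and the condition $p>\varepsilon$ is necessary for every learner.
- **Nonlinear models (Theorem 3.4).** An asymptotic version holds for bi-Lipschitz mixing and nonparametric encoders.

## 2 Preliminary on Domain Generalization

Each domain $e\in\mathcal E_{\rm all}$ has a distribution of $(X^e,Y^e)$ and a risk $R^e(f)=\mathbb E\,\ell(f(X^e),Y^e)$, with $\ell\ge0$. From a finite set $\mathcal E_{\rm train}\subset\mathcal E_{\rm all}$, we want to solve

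$$\min_f\ \sup_{e\in\mathcal E_{\rm all}}R^e(f)\tag{DG}$$

over all measurable $f$. We write $\operatorname{avg}_e$ for the average over $\mathcal E_{\rm train}$, and abbreviate $C^e=X^e_{\rm inv}\in\mathbb R^m$, $U^e=X^e_{\rm spu}\in\mathbb R^o$ and $d=m+o$.

Let $\mathcal W_k$ be the class of classifiers on $\mathbb R^k$. We require only that $\mathcal W_m$ be closed under invertible linear changes of variable. Halfspaces and all measurable functions are two examples.

**Assumption 1 (Structural model).** *In every domain $X^e=S(C^e,U^e)$ for one invertible matrix $S$. The conditional law of $Y^e$ given $C^e$ does not depend on $e$, and it has a Bayes predictor $w^\star\in\mathcal W_m$. In each training domain, $X^e$ has a density and a finite second moment.*

Let $r<\infty$ be the average training risk of $w^\star(C^e)$.

**Assumption 2 (Test domains).**

*(a) If $w\in\mathcal W_m$ and $w(C^e)$ has average training risk at most $r$, then it has the same risk as $w^\star(C^e)$ in every domain.*

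*(b) For each $e$, some $\bar e\in\mathcal E_{\rm all}$ has the same law of $(C,Y)$ and satisfies $Y\perp U\mid C$.*

Part (a) is the weakening of support overlap due to Deng & Jia (2022). Part (b) says that the spurious advantage can vanish at test time. If the invariant features are fully informative, it holds with $\bar e=e$.

Each training instance comes with a *partner* $V^e$, which is any random element of a standard Borel space. In [RD], the partner is the latent instance or an instance $X^{e'}$ from another domain.

**Definition 2.1 (Match and leak rates).** *Let $p^e$ be the probability that $C^e$ is an atom of its conditional law given $V^e$. Let $\varepsilon^e$ be the expected mass of the Lebesgue-singular part of the conditional law of $U^e$ given $(C^e,V^e)$. The match rate is $p=\operatorname{avg}_e p^e$, and the leak rate is $\varepsilon=\operatorname{avg}_e\varepsilon^e$.*

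The invariant features of a matched pair need not be equal. They may differ by an unknown nonlinear domain transformation. Dependence between $U^e$ and $V^e$, however strong, does not count as a leak if it leaves a conditional density. The learner is never told which pairs are matched.

## 3 Method

### 3.1 Rate Distortion at a Fixed Resolution

Let $\xi$ be independent uniform noise on $Q=[0,1)^k$, and put $\widehat h(Z|V)=h(Z+\xi\,|\,V)\ge0$. The Twins penalty is

$$L(\Phi)=\operatorname{avg}_e L^e(\Phi),\qquad L^e(\Phi)=\widehat h(\Phi(X^e)\,|\,V^e)-\lambda\,\widehat h(\Phi(X^e)).$$

The scale of $\Phi$ has to be fixed. Take the setting of Theorem 3.1 of [RD], with $\lambda>0$ and invariant features that have a density. The encoder $s\,w^\star_{\rm inv}\cdot C^e$ is feasible for every $s>0$. Its conditional entropy is zero, and its entropy tends to infinity with $s$. So the unnormalized program has no solution.

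We therefore take $\Phi=t\Theta$, where $t>0$ is the *resolution* and $\Theta\in\mathbb R^{k\times d}$ has orthonormal rows. The width $k\in\{1,\dots,d\}$ is also optimized. Twins-ERM becomes

$$\min_{k,\ \Theta,\ w\in\mathcal W_k}L(t\Theta)\quad\text{s.t.}\quad\operatorname{avg}_eR^e(w\circ t\Theta)\le r.$$

Twins-IRM adds the constraint $w\in\arg\min_{\tilde w}R^e(\tilde w\circ t\Theta)$ in every training domain.

### 3.2 Theoretical Guarantee

Let $P_{\rm inv}$ be the orthogonal projector onto the span of the first $m$ rows of $S^{-1}$. Define, in operator norm,

$$\delta(\Theta)=\|\Theta^\top\Theta-P_{\rm inv}\|.$$

Then $\delta(\Theta)=0$ exactly when $\Theta X^e$ is an invertible linear function of $C^e$ alone. Let $L_t^\star$ be the minimum of $L(t\Theta)$ over these encoders.

**Theorem 3.1.** *Suppose Assumption 1 holds and*

$$\varepsilon<1-\lambda<p.\tag{2}$$

*There are $\kappa,t_0>0$, depending on $\lambda$ and the training distributions, such that the following hold for all $t\ge t_0$.*

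*(i) Every $\Theta$, of every width, satisfies*

$$L(t\Theta)\ \ge\ L_t^\star+\kappa\log\bigl(1+t\,\delta(\Theta)\bigr).$$

*(ii) Twins-ERM and Twins-IRM have solutions, and every solution has $\delta(\Theta)=0$. Under Assumption 2, every solution solves (DG).*

*Sketch of Proof.* Appendix A has the full argument. At leading order, a spurious direction costs at least $(1-\lambda-\varepsilon)\log t$, and an invariant direction gains at least $(p-1+\lambda)\log t$. This forces $k=m$ and $\delta=O(1/t)$.

That is not yet enough, because a test domain can exploit any nonzero spurious weight. We show that at high resolution, every dependence between the spurious features and the pair behaves locally like independent additive noise. So a tilt of size $\delta$ gains only $o(t\delta)$, even on adversarial pairs. On matched pairs that do not leak, it costs a constant times $t\delta$. ∎

The growth in (i) also gives stability when matches are only approximate.

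**Corollary 3.2.** *In the setting of Theorem 3.1, compute the penalty from inputs $\tilde X^e$ with $\mathbb E|\tilde X^e-X^e|^2\le\sigma^2$, where the errors are otherwise arbitrary. If $t_0\le t\le1/\sigma$, every minimizer of this penalty has $\delta(\Theta)\le K\sigma$, with $K$ independent of $t$ and $\sigma$.*

Condition (2) is sharp.

**Theorem 3.3.** *Fix $\bar p,\bar\varepsilon\in[0,1]$. Consider the problems with 0-1 loss and minimax error zero that satisfy Assumptions 1 and 2, $p\ge\bar p$ and $\varepsilon\le\bar\varepsilon$.*

*(i) If $\bar p\le\bar\varepsilon$, every learner has expected worst-domain error at least $1/2$ on one of them, even when given the training law of $(X,Y,V)$.*

*(ii) If $\bar\varepsilon<\bar p$, $\lambda\ge0$ and $1-\lambda\notin[\bar\varepsilon,\bar p]$, then on one of them, for all large $t$, each Twins program either has no solution or has a solution that fails (DG).*

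For nonlinear models, we require the good pairs to be spread evenly over the inputs.

**Assumption 3 (Nonlinear model).**

*(a) In every domain $(C^e,U^e)\in\Omega=[0,1]^d$ and $X^e=S(C^e,U^e)$, for one bi-Lipschitz map $S:\Omega\to\mathbb R^{d_X}$. Some training domain has an almost everywhere positive density on $\Omega$.*

*(b) The loss is Lipschitz in the real-valued prediction, uniformly in the label. The conditional law of $Y^e$ given $C^e$ does not depend on $e$ and has a Lipschitz Bayes predictor $w^\star$.*

*(c) Each training domain has events $E$ and $F$, of probabilities $p$ and $1-\varepsilon$ and each independent of $X^e$, with $H(C^e|V^e,E)<\infty$ and $I(U^e;(C^e,V^e)\,|\,F)<\infty$.*

Fix any $k\ge m$. Let $\phi:S(\Omega)\to[0,1]^k$ and $w:[0,1]^k\to[-K_0,K_0]$ range over all $K_0$-Lipschitz maps. Take $K_0$ large enough to admit $w^\star$ and $\phi^\star(S(c,u))=(c,0)$. The programs now minimize $L(t\phi)$, with the risk constraints imposed on $w\circ\phi$.

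**Theorem 3.4.** *Suppose Assumption 3 and (2) hold, and Assumption 2 holds with $\mathcal W_m$ the Lipschitz functions. Both programs have solutions for every $t$. For any solutions $(w_t,\phi_t)$, as $t\to\infty$,*

$$\sup_{c,u,u'}|\phi_t(S(c,u))-\phi_t(S(c,u'))|\to0,\qquad \sup_eR^e(w_t\circ\phi_t)\to\min_f\sup_eR^e(f).$$

### 3.3 Gaussian Bottleneck

For implementation, [RD] replaces the entropies by the Barlow Twins loss (Zbontar et al., 2021). At width one this loss is $(1-\mathrm{corr})^2$, where the correlation is taken across the pair. Theorem 3.1 does not extend to this surrogate.

Take the model of Section 4.3 with $m=1$, $0<a<1$ and $b=0$, but let $W$ be uniform on $[1-s,1]$. The invariant coordinate has correlation $1-(1-a)/4$. The spurious coordinate has correlation at least $(1-s)^2$. Both have zero training error, so for small $s$ the surrogate prefers the spurious coordinate. The entropy penalty rejects it for every $\lambda\in(1-a,1)$ and all large $t$.

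## 4 Examples

### 4.1 The Additive Model

Consider the model of [RD] with label noise $q<1/2$, continuous features, finite second moments and a label-preserving domain transformation $G$. Assumption 1 holds with halfspaces and $r=q$, and Assumption 2(b) holds with $\bar e=e$.

For Assumption 2(a), take a halfspace with training risk $q$, and consider the set where it disagrees with $w^\star$. The interior of this set misses the training supports, and its boundary is Lebesgue null. By support overlap, it is null for every test density.

The latent instance as partner gives $p=1$ and $\varepsilon=0$. So does a partner $X^{e'}$ with independent noise, if $G(\cdot,e')$ is countable-to-one. Condition (2) is then the full range $0<\lambda<1$.

### 4.2 Same-Label and Corrupted Pairs

Suppose labels are discrete and $U^e\perp V^e\mid(C^e,Y^e)$. Since $U^e$ has a density given $(C^e,Y^e)$, we get $\varepsilon=0$ for every spurious mechanism. If one same-label partner in a hundred determines $C^e$, every $\lambda\in(0.99,1)$ satisfies (2).

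Alternatively, start from $p=1$ and $\varepsilon=0$. Let an adversary inspect each instance and replace its partner, on an event of probability $\eta$. Then $p\ge1-\eta$ and $\varepsilon\le\eta$, so $\lambda=1/2$ works for every $\eta<1/2$.

### 4.3 A Parity Test

The model $\mathcal M(m,a,b)$ has $S=I$, the 0-1 loss and all measurable classifiers. In its training domain, $C$ is uniform on $[-1,1]^m$, $Y=\prod_i\operatorname{sign}C_i$, and $U=YW$ with $W$ independent and uniform on $[0,1]$.

To form $V$, draw a fresh instance with the same label. Overwrite its invariant part by $C$ with probability $a$. Independently, overwrite its spurious part by $U$ with probability $b$. Given $V$, the variables $C$ and $U$ are independent, and each is a mixture of an atom and a uniform law. Hence $p=a$ and $\varepsilon=b$.

There are two test domains. The *reversed* domain has $U=-YW$. The *neutral* domain has $U$ independent and uniform on $[-1,1]$. Assumptions 1 and 2 hold, and the minimax error is zero.

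## 5 Related Work

### 5.1 Relation to Bottleneck Methods

The penalty and both programs come from [RD], which builds on Theorem 4 of Ahuja et al. (2021). The penalty is a form of the multi-view bottleneck of Federici et al. (2020), and the smoothing follows Kirsch et al. (2020). Deng & Jia (2022) go beyond (1) by requesting supervision on counterfactual inputs that the learner constructs. Our pairs are passive and may be wrong.

### 5.2 Relation to Learning from Pairs

Mahajan et al. (2021) analyze perfectly matched objects. Von Kügelgen et al. (2021) and Lyu et al. (2022) identify content under nonlinear mixing when all pairs share it. Bai et al. (2025) assume that pair differences lie in the spurious subspace up to independent isotropic noise. They obtain finite-pair bounds, which we do not. Nakada et al. (2023) allow mismatched pairs in linear contrastive learning under a spiked covariance model. We know of no earlier exact guarantee that allows both mostly mismatched pairs and unrestricted spurious mechanisms.

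### 5.3 Relation to Robust Subspace Recovery and Information Dimension

Lerman & Zhang (2014) recover a subspace exactly under any fraction of spherically symmetric outliers, provided it outweighs the competing subspaces together. Our condition $p>\varepsilon$ is analogous, but it needs no symmetry, and matched pairs need not lie on a subspace.

The leading-order part of our proof is an information-dimension count in the sense of Rényi (1959). Lemma A.1 is a uniform-noise counterpart of the Wasserstein continuity bounds of Polyanskiy & Wu (2016). The step from approximate to exact recovery is Lemmas A.3–A.5.

## 6 Conclusion

The Twins penalty removes spurious features exactly when $1-\lambda$ lies between the leak rate and the match rate, with no model of how those features arise.

As in [RD], the results concern population objectives. The constants $t_0$ and $\kappa$ are not explicit, the endpoints of (2) remain open, and Theorem 3.4 is only asymptotic. We do not treat discrete features or partners with $p=0$, which [RD] allows under (1).

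## References

- [RD] *A Rate-Distortion Approach to Domain Generalization.*
- Ahuja et al. (2021). Invariance principle meets information bottleneck for out-of-distribution generalization. arXiv:2106.06607.
- Arjovsky et al. (2019). Invariant risk minimization. arXiv:1907.02893.
- Bai et al. (2025). GRIT: Out-of-distribution robustness from finite and noisy invariant pairs. arXiv:2505.24843.
- Deng & Jia (2022). Counterfactual supervision-based information bottleneck for out-of-distribution generalization. arXiv:2208.07798.
- Federici et al. (2020). Learning robust representations via multi-view information bottleneck. arXiv:2002.07017.
- Kirsch, Lyle & Gal (2020). Unpacking information bottlenecks.
- Lerman & Zhang (2014). $\ell_p$-recovery of the most significant subspace among multiple subspaces with outliers. arXiv:1012.4116.
- Lyu et al. (2022). Understanding latent correlation-based multiview learning and self-supervision. arXiv:2106.07115.
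- Mahajan, Tople & Sharma (2021). Domain generalization using causal matching. arXiv:2006.07500.
- Nakada et al. (2023). Understanding multimodal contrastive learning and incorporating unpaired data. AISTATS.
- Polyanskiy & Wu (2016). Wasserstein continuity of entropy and outer bounds for interference channels. arXiv:1504.04419.
- Rényi (1959). On the dimension and entropy of probability distributions. Acta Math. Acad. Sci. Hungar.
- von Kügelgen et al. (2021). Self-supervised learning with data augmentations provably isolates content from style. NeurIPS.
- Zamir & Feder (1992). On universal quantization by randomized uniform/lattice quantizers. IEEE Trans. Inf. Theory.
- Zbontar et al. (2021). Barlow Twins: Self-supervised learning via redundancy reduction. ICML.

## A Proof of Theorem 3.1

Logarithms are natural, and $\|Z\|_2=(\mathbb E|Z|^2)^{1/2}$. The density of $Z+\xi$ is $f(y)=\mathbb P(Z\in y-Q)\le1$. Splitting $-\int f\log f$ over translates of $\mathbb Z^k$ gives the dithering identity (Zamir & Feder, 1992):

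$$\widehat h(Z)=H(\lfloor Z+\xi\rfloor\mid\xi).\tag{3}$$

**Lemma A.1.** *For square-integrable $Z,Z'\in\mathbb R^k$ and any $V$,*

$$|\widehat h(Z|V)-\widehat h(Z'|V)|\le7\sqrt k\,\|Z-Z'\|_2.$$

*Proof.* The conditional bound follows from the unconditional one by Jensen's inequality. Changing one coordinate at a time, and conditioning on the other smoothed coordinates, reduces to $k=1$.

Put $D=Z'-Z$ and first assume $|D|\le1/2$. Let $N=\lfloor Z+\xi\rfloor$ and $N'=\lfloor Z'+\xi\rfloor$ have mass functions $P_\xi$ and $P'_\xi$ given $\xi$. By (3),

$$\widehat h(Z')-\widehat h(Z)=\mathbb E\log\frac{P_\xi(N)}{P'_\xi(N')}.$$

Also $\mathbb P(N\ne N'\mid Z,Z')=|D|$. Since $\log x\le(x-1)_+$, the event $N=N'$ contributes at most

$$\mathbb E\sum_n(P_\xi(n)-P'_\xi(n))_+\le\mathbb P(N\ne N')=\mathbb E|D|.$$

For the event $N\ne N'$, let $\mu,\mu'$ be the laws of $Z,Z'$. Put $I_j=[j/2,(j+1)/2)$ and $I_j^+=I_j+[-3/2,3/2]$. For $z\in I_j$, define

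$$\psi(z)=\frac{\mu(I_j^+)}{\min\{\mu'(I_j\cap[z,\infty)),\ \mu'(I_j\cap(-\infty,z])\}}.$$

If $N\ne N'$, a cell boundary separates $Z$ from $Z'$. The cell of $Z'$ then contains $[Z',Z'+\frac12]$ or $[Z'-\frac12,Z']$, and the cell of $Z$ lies within $3/2$ of $Z'$. Hence $P_\xi(N)/P'_\xi(N')\le\psi(Z')$.

For any $a>0$, each mass in the denominator is below $a$ on a subset of $I_j$ of $\mu'$-measure at most $a$. Since $\sum_j\mu(I_j^+)=7$, we get $\mathbb P(\psi(Z')>s)\le14/s$. Thus $\mathbb E(\log_+\psi(Z'))^2\le28$. By Cauchy–Schwarz, the event $N\ne N'$ contributes at most $\sqrt{28}\,\|D\|_2$. Symmetry and $1+\sqrt{28}<7$ finish this case.

For bounded $D$, divide the segment from $Z$ to $Z'$ into equal short steps. For general $D$, put $D_n=D1_{|D|\le n}$. By (3), replacing $D$ with $D_n$ changes $\widehat h$ by at most the entropy of $\lfloor Z+D+\xi\rfloor-\lfloor Z+D_n+\xi\rfloor$. This integer variable has absolute mean $\mathbb E|D-D_n|\to0$, so its entropy tends to zero. ∎

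For a matrix $M$, define $\Lambda(M)=\frac12\log\det(I+MM^\top)$.

**Lemma A.2.**

*(a) If $Z$ and $\zeta$ are square integrable and $MZ+\zeta$ has a density, then $h(MZ+\zeta)\le\Lambda(M)+K$. Here $K$ depends only on the second moments and the dimensions.*

*(b) If $|Z|\le n_0$ and $Z$ has a density bounded by $b$, then $\widehat h(MZ)\ge\Lambda(M)-\log b-K$. Here $K$ depends only on $n_0$ and the dimensions.*

*Proof.* In (a), the covariance is at most a constant times $I+MM^\top$, and the Gaussian maximizes entropy.

In (b), consider the set $\{z:|z|\le n_0,\ Mz\in y-Q\}$. Along a right singular vector with singular value $s_i$, its width is at most $\min(2n_0,\sqrt k/s_i)$. So the density of $MZ+\xi$ is at most a constant times $b\,e^{-\Lambda(M)}$. ∎

The next three lemmas share a setting. The vectors $C\in\mathbb R^m$ and $X\in\mathbb R^d$ are square integrable. The matrices $A_n\in\mathbb R^{m\times m}$ satisfy $\sigma_{\min}(A_n)\to\infty$, and the matrices $\Delta_n\in\mathbb R^{m\times d}$ are nonzero and bounded. Put

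$$Z_n=A_nC+\Delta_nX.$$

**Lemma A.3.** *If $X$ is a measurable function of $(C,V)$, then*

$$\widehat h(Z_n|V)=\widehat h(A_nC|V)+o(\|\Delta_n\|).$$

*Proof.* By Lemma A.1 and dominated convergence, we may fix $V$ and write $X=g(C)$. Step functions on finitely many boxes, with boundaries that are null for the law of $C$, are dense in $L^2$ of that law. By Lemma A.1, it suffices to treat such a $g$. Put $J=g(C)$.

For $s\in\{0,1\}$, let $T_s=A_nC+s\Delta_nJ+\xi$. Say that $c$ *contributes* to $y$ if $y\in A_nc+s\Delta_ng(c)+Q$. Any two contributors to $y$ are within

$$r_n=(\sqrt m+2\|\Delta_n\|\|g\|_\infty)/\sigma_{\min}(A_n)\to0$$

of each other. Let $E_n$ be the set of $c$ such that $g$ is not constant on the closed $r_n$-ball about $c$. Then $\pi_n=\mathbb P(C\in E_n)\to0$.

Let $f_j(y)=\mathbb P(J=j,\ C\text{ contributes to }y)$ and $f=\sum_jf_j$. Then

$$H(J|T_s)=\int\sum_jf_j\log(f/f_j).$$

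If a point outside $E_n$ contributes to $y$, at most one $f_j(y)$ is nonzero. The integrand then vanishes, both before and after restricting the law of $C$ to $E_n$. At every other $y$, this restriction changes no $f_j(y)$. By homogeneity,

$$H(J|T_s)=\pi_nH(J\mid T_s,\ C\in E_n).$$

Now $h(T_s)=h(T_s|J)+H(J)-H(J|T_s)$, and the first two terms do not depend on $s$. The same holds conditionally on $C\in E_n$. Therefore

$$h(T_1)-h(T_0)=\pi_n\bigl[h(T_1|C\in E_n)-h(T_0|C\in E_n)\bigr].$$

By Lemma A.1, the absolute value is at most $7\sqrt m\,\pi_n\|g\|_\infty\|\Delta_n\|$. ∎

**Lemma A.4.** *If $C$ has a density, then $\widehat h(Z_n)=\widehat h(A_nC)+o(\|\Delta_n\|)$.*

*Proof.* Realize the joint law as $X=g(C,\omega)$, with $\omega$ independent of $C$. By Lemma A.1 and approximation in the product $L^2$ space, we may assume that $\omega$ takes finitely many values $j$, with probabilities $\pi_j>0$, and that $g(c,j)=x_{ij}$ on the $i$th cell of a finite partition.

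Lemma A.3 gives $\widehat h(Z_n|\omega)=\widehat h(A_nC)+o(\|\Delta_n\|)$. It remains to bound $I(\omega;Z_n+\xi)$. Let $f_j$ be the conditional densities of $Z_n+\xi$, and let $f=\sum_j\pi_jf_j$. Relative entropy is at most the $\chi^2$ divergence, and $\pi_j|f_j-f|\le f$. Hence

$$I(\omega;Z_n+\xi)\le\sum_j\int\frac{\pi_j(f_j-f)^2}{f}\le\sum_j\|f_j-f\|_{L^1}.$$

Let $\rho_i$ be the density of $C$ restricted to cell $i$. Let $q_i$ be its pushforward under $A_n$, convolved with $1_Q$. Then $f_j=\sum_iq_i(\cdot-\Delta_nx_{ij})$. The derivative $\partial_l1_Q$ is the difference of the uniform measures on two opposite faces, so

$$\|\partial_lq_i\|_{L^1}\le\|\rho_i-\rho_i(\cdot-A_n^{-1}e_l)\|_{L^1}\to0$$

by continuity of translation in $L^1$. Thus $\|f_j-\sum_iq_i\|_{L^1}=o(\|\Delta_n\|)$ for each $j$, which proves the claim. ∎

**Lemma A.5.** *For every $V$,*

$$\liminf_n\frac{\widehat h(Z_n|V)-\widehat h(A_nC|V)}{\|\Delta_n\|}\ge0.$$

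*Suppose also that $\Delta_n/\|\Delta_n\|\to\Delta$. The inequality is strict if, with positive probability, both of the following hold: $C$ is an atom of its law given $V$, and the law of $\Delta X$ given $(C,V)$ is not a point mass.*

*Proof.* Realize $X=g(C,V,\omega)$, with $\omega$ independent of $(C,V)$. Lemma A.3, applied with $(V,\omega)$, gives

$$\widehat h(Z_n|V)-\widehat h(A_nC|V)=I(\omega;Z_n+\xi\mid V)+o(\|\Delta_n\|).$$

This proves the first claim.

Let $f_{v,\omega}\le1$ be the density of $Z_n+\xi$ given $(V,\omega)$, and let $\omega'$ be an independent copy of $\omega$. For densities bounded by one,

$$\mathrm{KL}(f\|f')\ge\int(\sqrt f-\sqrt{f'})^2\ge\tfrac14\int(f-f')^2.$$

Consequently

$$I(\omega;Z_n+\xi\mid V)\ge\tfrac18\,\mathbb E\int(f_{V,\omega}-f_{V,\omega'})^2.\tag{4}$$

Let $\mu_v$ be the law of $C$ given $V=v$. For a set of $(v,\omega,\omega')$ of positive probability, $\mu_v$ has an atom $c$, of mass $a>0$, with $\Delta g(c,v,\omega)\ne\Delta g(c,v,\omega')$. Fix such a triple. Put $z_n=A_nc+\Delta_ng(c,v,\omega)$, and define $z_n'$ in the same way with $\omega'$.

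The set $G_n=(z_n+Q)\setminus(z_n'+Q)$ has volume at least $\min(1,|z_n-z_n'|_\infty)$. Since $\Delta_n$ is bounded, $\liminf\operatorname{vol}(G_n)/\|\Delta_n\|>0$. On $G_n$ we have $f_{v,\omega}\ge a$, whereas

$$f_{v,\omega'}\le\mu_v\{c'\ne c:\ |A_nc'+\Delta_ng(c',v,\omega')-z_n|\le\sqrt m\}.$$

The right side tends to zero, because $|A_n(c'-c)|\to\infty$ for each $c'\ne c$. So the integral in (4), divided by $\|\Delta_n\|$, has a positive lower limit at this triple. Fatou's lemma completes the proof. ∎

*Proof of Theorem 3.1.* **Step 1: coordinates.** Rotate the input so that $P_{\rm inv}$ projects onto the first $m$ coordinates. The input becomes $(M_1C,\ M_2C+M_3U)$ with $M_1,M_3$ invertible. Renaming these blocks $C$ and $U$ preserves the assumptions and both rates. So we may take $S=I$.

Write $\Theta=(A,B)$, $\Pi=(I_m,0)$ and $\Gamma=\Pi(I-\Theta^\top\Theta)$. Put

$$\alpha=\Lambda(tB),\qquad\beta=\Lambda(t\Gamma),\qquad\tau=\tfrac12\log(1+t^2).$$

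Since $BB^\top=I_k-AA^\top$ and $\Gamma\Gamma^\top=I_m-A^\top A$, Sylvester's determinant identity gives

$$\beta=\alpha+(m-k)\tau.\tag{5}$$

The standard formula for the distance between orthogonal projectors gives $\delta(\Theta)=\max(\|B\|,\|\Gamma\|)$. Hence

$$\log(1+t\delta(\Theta))\le\alpha+\beta+1.\tag{6}$$

**Step 2: a global bound.** Fix a training domain and a small $\eta>0$. Constants $K$ may depend on these, but not on $t$ or $\Theta$. Let $T=t\Theta X+\xi$ and $T_0=tC+\xi_0$, with independent noises. The chain rule gives

$$L^e(t\Theta)-L^e(t\Pi)=h(T|T_0,V)-\lambda h(T|T_0)+\lambda h(T_0|T)-h(T_0|T,V).\tag{7}$$

These entropies are nonnegative, also conditionally on any event determined by $(X,V)$, because further conditioning on $X$ makes them zero. We bound each in turn. Below, $n_0$ is a sufficiently large constant.

*First term.* Let $F$ be the event that $U$ lies outside a Lebesgue-null carrier of the singular part of its conditional law, that $|U|\le n_0$, and that the density of the absolutely continuous part at $U$ is at most $n_0$. Then $\mathbb P(F)\ge1-\varepsilon^e-\eta$. Put $\pi=\mathbb P(F|C,V)$. Given $(C,V)$ and $F$, the density of $U$ is at most $n_0/\pi$. Lemma A.2(b) and $\pi\log\pi\ge-1$ yield

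$$h(T|T_0,V)\ge\widehat h(tBU|C,V)\ge\mathbb E[\pi(\alpha+\log\pi-K)]\ge(1-\varepsilon^e-\eta)\alpha-K.$$

*Second term.* Since $T-AT_0=tBU+\xi-A\xi_0$, Lemma A.2(a) gives $h(T|T_0)\le\alpha+K$.

*Third term.* Let $F'$ be the event that $|X|$ and the density at $X$ are both at most $n_0$. Then $\mathbb P(F')\ge1-\eta$. We have

$$\begin{pmatrix}A&B\\ I&0\end{pmatrix}=\begin{pmatrix}I&A\\0&I\end{pmatrix}\begin{pmatrix}0&B\\ I&0\end{pmatrix},$$

and the first factor and its inverse have norm at most $2$. Lemma A.2 therefore gives $h(T,T_0|F')\ge\alpha+m\tau-K$ and $h(T|F')\le k\tau+K$. By (5),

$$h(T_0|T)\ge\mathbb P(F')\,h(T_0|T,F')\ge(1-\eta)\beta-K.$$

*Fourth term.* Let $E$ be the event that $C$ is an atom of mass at least $1/n_0$ of its law given $V$. Then $\mathbb P(E)\ge p^e-\eta$, and $h(T_0|T,V,E)\le\log n_0$ by (3). On the complement, apply Lemma A.2(a) to $T_0-A^\top T=t\Gamma X+\xi_0-A^\top\xi$. Revealing $1_E$ lowers entropy by at most $\log2$, so

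$$h(T_0|T,V)\le(1-p^e+\eta)\beta+K.$$

Condition (2) implies $0<\lambda<1$. Insert the four bounds into (7) and average over domains. The coefficients of $\alpha$ and $\beta$ are at least $1-\lambda-\varepsilon-\eta$ and $p-1+\lambda-2\eta$. For small $\eta$, both exceed some $\gamma>0$. Thus

$$L(t\Theta)-L_t^\star\ge L(t\Theta)-L(t\Pi)\ge\gamma(\alpha+\beta)-K.\tag{8}$$

**Step 3: exactness.** Suppose (i) fails. Then there are $t_n\to\infty$ and $\Theta_n$, with $\delta_n=\delta(\Theta_n)$, such that

$$L(t_n\Theta_n)-L^\star_{t_n}<\tfrac1n\log(1+t_n\delta_n).\tag{9}$$

Necessarily $\delta_n>0$. By (6) and (8), $\alpha_n+\beta_n$ is bounded. So $t_n\delta_n$ is bounded, and (5) forces width $m$ for large $n$. At width $m$, the matrices $B_n$ and $\Gamma_n$ have the same norm, so $\delta_n=\|B_n\|\to0$.

By polar decomposition, the first block of $\Theta_n$ is $(I-B_nB_n^\top)^{1/2}O_n$ with $O_n$ orthogonal. This block is within $\delta_n^2$ of $O_n$. Put $\Delta_n=t_n(\Theta_n-O_n\Pi)$, so that

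$$t_n\Theta_nX=t_nO_nC+\Delta_nX.$$

The sequence $\Delta_n$ is bounded, and $\|\Delta_n\|\ge t_n\delta_n$. Along a subsequence, $\Delta_n/\|\Delta_n\|\to(0,\widehat B)$ with $\widehat B\ne0$.

Apply Lemmas A.4 and A.5 with $t_nO_n$ in the role of $A_n$. In every training domain,

$$\liminf_n\frac{L^e(t_n\Theta_n)-L^e(t_nO_n\Pi)}{\|\Delta_n\|}\ge0.$$

Since $p>\varepsilon$, some domain has $p^e>\varepsilon^e$. There, with positive probability, $C$ is an atom and the law of $U$ given $(C,V)$ has a nonzero absolutely continuous part. On that event $\widehat BU$ is not conditionally constant, so the inequality is strict.

Averaging gives $L(t_n\Theta_n)-L^\star_{t_n}\ge\kappa't_n\delta_n$ for some $\kappa'>0$ and all large $n$ in the subsequence. This contradicts (9) and proves (i).

**Step 4: generalization.** The minimum $L_t^\star$ is attained, by Lemma A.1 and compactness. If $\delta(\Theta)=0$, then $t\Theta X=MC$ with $M$ invertible, and $w^\star\circ M^{-1}$ satisfies the constraints of both programs. By (i), solutions exist and all have $\delta=0$.

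The predictor of a solution is therefore an element of $\mathcal W_m$ applied to $C$, with average training risk at most $r$. By Assumption 2(a), it has the risk of $w^\star$ in every domain. For any measurable $f$ and any $e$, Assumption 2(b) gives

$$R^{\bar e}(f)\ge R^{\bar e}(w^\star)=R^e(w^\star).$$

So the solution is minimax optimal. ∎

*Proof of Corollary 3.2.* By Lemma A.1, the perturbation changes the penalty by at most $14\sqrt d\,t\sigma$, uniformly in $\Theta$. A minimizer therefore satisfies $\kappa\log(1+t\delta)\le28\sqrt d\,t\sigma$. Since $t\sigma\le1$, convexity gives $\delta\le(e^{28\sqrt d/\kappa}-1)\sigma$. ∎

## B Proof of Theorem 3.3

**(i)** Take $\mathcal M(1,\bar p,\bar p)$, and a second copy in which the two observed coordinates of $X$ and of $V$ are swapped. By symmetry, both have the same training law of $(X,Y,V)$. Their reversed domains have the same input law and opposite labels. The two errors of any predictor therefore sum to one.

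**(ii)** In these models, Lemma A.2 gives $\widehat h(t\Theta X)=k\log t+O(1)$, uniformly in $\Theta$ and $t\ge1$.

*Case $1-\lambda<\bar\varepsilon$.* Use $\mathcal M(1,\bar p,\bar\varepsilon)$. An encoder of width one has a coefficient of magnitude at least $1/\sqrt2$. With probability at least $1-\bar p$, that coordinate was not copied to $V$. Condition on the copying decisions and on the other coordinate. Lemma A.2(b) then gives

$$L(t\Theta)\ge(1-\bar p-\lambda)\log t-O(1).$$

On the other hand,

$$L(tI_2)\le(1-\bar p-\lambda)\log t+(1-\bar\varepsilon-\lambda)\log t+O(1).$$

So for large $t$ the minimizers have width two, and they exist by compactness. Combining one with the classifier $\operatorname{sign}U$ gives a solution of both programs. Its error in the reversed domain is one.

*Case $1-\lambda>\bar p$.* Use $\mathcal M(m,\bar p,0)$ with $m(1-\lambda-\bar p)>1-\lambda$. Given $V$ and that $C$ was not copied, $X$ has a bounded density. Hence every encoder satisfies

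$$L(t\Theta)\ge k(1-\bar p-\lambda)\log t-O(1).$$

The encoder $tU$ is feasible for both programs, with penalty at most $(1-\lambda)\log t+O(1)$. So for large $t$, any solution has $k<m$, and its kernel contains a vector $(v,0)\ne0$.

In the neutral domain, $X$ is uniform on a cube. The predictor is constant on lines parallel to $(v,0)$, while the label changes sign on a set of such lines of positive measure. The error is therefore positive. ∎

## C Proof of Theorem 3.4

The feasible sets contain $(w^\star,\phi^\star)$ and are compact in the uniform norm, by Arzelà–Ascoli and continuity of the risks. The penalty is continuous by Lemma A.1. So solutions exist.

Fix a training domain. Let $T=t\phi(X)+\xi$ and $T_0=tC+\xi_0$. The right side of (7) now equals $L^e(t\phi)-L^e(t\phi^\star)$. Since $E$ and $F$ are each independent of $X$,

$$h(T_0|T,V)\le\log2+H(C|V,E)+(1-p)\,h(T_0|T),$$

$$h(T|T_0,V)\ge(1-\varepsilon)\,h(T|C,V,F)\ge(1-\varepsilon)\,h(T|C)-I(U;V|C,F).$$

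Moreover,

$$h(T|T_0)-h(T|C)=I(T;C|T_0)\le I(U;C|T_0)+I(T;C|T_0,U)\le I(U;C)+h(T|T_0,U).$$

Here $I(U;C)=I(U;C|F)<\infty$. Given $(T_0,U)$, the vector $C$ lies in a cube of side $1/t$. Since $\phi\circ S$ is uniformly Lipschitz, $T$ then lies in a set of bounded diameter, and $h(T|T_0,U)\le K$.

Substituting these bounds gives, uniformly in $t$ and $\phi$,

$$L^e(t\phi)-L^e(t\phi^\star)\ge(1-\lambda-\varepsilon)\,h(T|C)+(p-1+\lambda)\,h(T_0|T)-K.$$

Both coefficients are positive by (2), and both entropies are nonnegative. Averaging over domains shows that every solution satisfies $\widehat h(t\phi_t(X^e)|C^e)\le K$ in every training domain.

Take any $t_n\to\infty$, and pass to a subsequence along which the solutions converge uniformly to $(w,\phi)$. For $s\le t$, a cell of side $1/t$ meets at most $2^k$ cells of side $1/s$. So (3) gives

$$\widehat h(sZ|C)\le\widehat h(tZ|C)+k\log2.$$

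Fix $s$ and let $n\to\infty$, using Lemma A.1. This yields $\sup_s\widehat h(s\phi(X^e)|C^e)<\infty$.

If the law of $Z$ has a nonatomic part $\pi\nu$, where $\pi>0$ and $\nu$ is a probability measure, then

$$\widehat h(sZ)\ge-\pi\log\sup_y\nu(y-Q/s)\to\infty.$$

By Fatou's lemma, the law of $\phi(X^e)$ given $C^e=c$ is therefore purely atomic for almost every $c$.

Now use the training domain with positive density. For almost every $c$, the Lipschitz map $u\mapsto\phi(S(c,u))$ takes countably many values outside a null set. The derivative of a Lipschitz map vanishes almost everywhere on each level set, so this map is constant on the cube. By continuity, it is constant for every $c$.

Thus $w\circ\phi$ is a Lipschitz function of $C$ alone, with average training risk at most $r$. It is minimax optimal by the argument of Step 4 in Appendix A. Since the loss is Lipschitz, uniform convergence gives convergence of the worst-domain risks. Every sequence $t_n\to\infty$ has such a subsequence, so both limits follow. ∎
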